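\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[title]{appendix}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Cor}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LX}{\mathbb{L}_X}

\title{American Options against a Prophet:\\ Last Exit Times as Worst-Case Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an American option whose writer knows the whole future of the market and may cancel at any random time, paying a price not below the exercise value. For continuous payoffs with integrable supremum in a Brownian filtration, we prove that the infimum of the option value over all random times equals the infimum over last exit times. We then solve the game for the finite-maturity put in a smooth, non-degenerate, time-homogeneous local volatility model. The interest rate is assumed positive and at least the dividend rate, and the cancellation price is a bounded non-increasing function of the stock price which exceeds the payoff by at least a fixed margin. This covers the Israeli put and the put callable above a trigger level. The game has a saddle point in which neither party randomises. The holder exercises when the discounted payoff reaches the lowest discounted cancellation price seen so far, or when the stock falls to a free boundary, which is the unique continuous non-decreasing solution of a nonlinear integral equation. The writer cancels at a last exit time, which we construct. Up to the moment of exercise, the position and the conditional probability of every optimal cancellation time are uniquely determined.

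\medskip
\textbf{Classifications:} 60G40, 91A15, 91G20, 35R35
\end{abstract}

\section{Introduction}
When an American option can be terminated by an event which the market does not see coming, the holder faces a horizon that is not a stopping time. A common model for such a horizon is a last exit time, see \cite{EJY,GLW,GL1}. In particular, Wu and Li \cite{WL} analyse the finite-maturity put which expires at the last visit of the stock price to $[L,\infty)$. In these works the last exit time is prescribed. Here we let a perfectly informed writer choose among all random times, and we show that last exit times arise as the solution.

\medskip
\noindent\textbf{The problem.}
Let $(\Omega,\F,\PP)$ be a complete probability space and $(\F_t)_{t\in[0,T]}$ the augmented filtration of a Brownian motion $W$. Two adapted processes $G\le H$ represent the discounted exercise value and the discounted cancellation price. The holder chooses a stopping time $\tau\le T$. The writer chooses $\theta$ from the set $\Theta$ of \emph{all} random variables with values in $[0,T]\cup\{\infty\}$, where $\infty$ means no cancellation. Put
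\begin{align}
J(\tau,\theta)=\E\big[G_\tau I\{\tau<\theta\}+H_\theta I\{\theta\le\tau\}\big],\qquad \Pi(\theta)=\sup_\tau J(\tau,\theta). \label{game}
\end{align}
Thus $\Pi(\theta)$ is the value of the option with horizon $\theta$ and recovery $H$. We seek $\inf_{\theta\in\Theta}\Pi(\theta)$ and the optimal strategies of both parties.

\emph{Motivating examples.} Let $G_t=e^{-rt}(K-X_t)^+$ and $H_t=e^{-rt}h(X_t)$, where $X$ is the stock price. The choice $h(x)=(K-x)^++\delta$ gives the Israeli put of Kifer \cite{Kifer}. If $h$ equals a rebate $R>(K-L)^+$ on $[L,\infty)$ and is prohibitively large elsewhere, the put can be called only while the stock is at or above the level $L$.

\medskip
\noindent\textbf{Reformulation.}
Let $M_t=\inf_{s\le t}H_s$. A holder who uses $\tau$ receives at least $G_\tau\wedge M_\tau$, so that
\begin{align}
\sup_\tau\E[G_\tau\wedge M_\tau]\le\inf_{\theta\in\Theta}\Pi(\theta). \label{weak}
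\end{align}
The left-hand side is an ordinary optimal stopping problem. It describes a writer who knows the holder's rule as well as the future. To attain this bound the writer needs one random time that works against all rules at once. In general there is none, and \eqref{weak} can be strict (Example \ref{gap}). We prove that for the put there is one.

\medskip
\noindent\textbf{Analytical contributions.}
Three difficulties have to be overcome.
\begin{enumerate}
\item The stopping problem in \eqref{weak} has three state variables. We show that, in the money, a normalised early exercise premium is monotone in all three (Lemma \ref{key}). This gives both the shape of the stopping set and the inequality that deters early exercise.
\item Against the optimal exercise rule, the writer gains nothing by cancelling, so a best-response argument cannot identify his strategy. We obtain it from a stochastic differential equation for the Az\'ema supermartingale, designed to make late exercise unprofitable (Lemma \ref{test}).
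\item The integral equation for the boundary holds for only one value of the third variable. Before the usual uniqueness argument applies, it must be extended to all values.
\end{enumerate}

\medskip
\noindent\textbf{Main results.}
The first result is general. The others concern the put under Assumption \ref{ass}, which requires a smooth non-degenerate local volatility $\sigma(x)$, rates $0\le q\le r$ with $r>0$, and a bounded non-increasing right-continuous $h\ge(K-x)^++\delta$ with $\delta>0$.
\begin{enumerate}
\item Worst horizons. If $G\le H$ are continuous with integrable suprema, then the infimum of $\Pi$ over $\Theta$ equals its infimum over last exit times (Theorem \ref{general}). No Markov property is needed. Attainment is not claimed in this generality.
\item Saddle point. For the put, \eqref{weak} is an equality. The holder exercises as soon as $G_t\ge M_t$ or $X_t\le b(t)$, where $b$ is continuous and non-decreasing. There is a stopping time $\chi$ such that it is optimal to cancel at $\sup\{t<\chi:H_t=M_t\}$ if $\chi<\infty$, and not to cancel otherwise (Theorem \ref{main} (i)). For the trigger contract this time is $\sup\{t<\chi:X_t\ge L\}$.
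\item Uniqueness before exercise. Whenever an optimal random time precedes this exercise time, it is the time at which $H$ attained its minimum. The conditional probability that this happens is the same for all optimal random times (Theorem \ref{main} (ii)).
\item Integral equation. The value has an early exercise premium representation, and the resulting equation determines $b$ among continuous non-decreasing functions (Theorem \ref{main} (iii)). We also find exactly when the right to cancel is worthless (Corollary \ref{worthless}).
\end{enumerate}
The condition $H\ge G$ is used throughout, so the zero-recovery contract of \cite{WL} is not a special case.

\medskip
\noindent\textbf{Related work.}
Game options with equally informed parties are studied in \cite{Kifer,KK}. For Dynkin games with asymmetric information, see \cite{Grun,LM,DEG}. De Angelis, Merkulov and Palczewski \cite{DMP} prove that a value and optimal \emph{randomised} strategies exist for general information structures, but their method does not describe the strategies. The closest solved game known to us is that of De Angelis, Hobson and Palczewski \cite{DHP}, in which the minimiser foresees the endpoint through which a Brownian motion leaves an interval. Our writer foresees the entire path. In \cite{GL2} it is the holder who has extra information. The stopping problem in \eqref{weak} combines a growing cap, as in \cite{BD}, with a trailing stop, as in \cite{LZ}. The perturbation in the proof of Theorem \ref{general} is in the spirit of Harsanyi's purification \cite{Harsanyi}. Our treatment of the boundary borrows arguments from \cite{DeA,Jacka,Peskir}.

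\medskip
\noindent\textbf{Organisation.}
Section \ref{sec:general} proves the general theorem. Section \ref{sec:markov} introduces the Markovian problem and Section \ref{sec:sets} describes its stopping set. Section \ref{sec:azema} constructs the cancellation time, and Section \ref{sec:rule} contains the main theorem. Some regularity proofs are deferred to Appendix \ref{app}.

\section{The Optimal Stopping Problem}

\subsection{Last Exit Times as Worst Horizons}\label{sec:general}
Set $\F_t=\F_T$ for $t>T$. We call $\theta\in\Theta$ a \emph{last exit time} (or honest time, see \cite{Nik}) if $\theta(\omega)=\sup\{t\ge0:(t,\omega)\in\Gamma\}$ for an optional set $\Gamma$, and we denote the set of such times by $\Theta_e$. Let $\mathcal A$ be the set of adapted, right-continuous, non-decreasing processes with $A_{0-}=0$ and $A_T=1$. A holder who exercises gradually according to $A$ and is cancelled at $t$ receives
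\begin{align*}
Y^A_t=\int_{[0,t)}G_s\,dA_s+(1-A_{t-})H_t\quad(t\le T),\qquad Y^A_\infty=\int_{[0,T]}G_s\,dA_s .
\end{align*}

\begin{Theorem}\label{general}
Let $W$ have any finite dimension, and let $G\le H$ be continuous and adapted with $\E\sup_t(|G_t|+|H_t|)<\infty$. Then
\begin{align*}
\inf_{\theta\in\Theta_e}\Pi(\theta)=\inf_{\theta\in\Theta}\Pi(\theta)=\sup_{A\in\mathcal A}\E\Big[\inf_{t\in[0,T]\cup\{\infty\}}Y_t^A\Big].
\end{align*}
\end{Theorem}
The second equality is essentially contained in \cite{DMP}. The new assertion is the first.

\begin{proof}
Averaging $J(\tau_u,\theta)$ over $u\in(0,1)$, where $\tau_u=\inf\{t:A_t>u\}$, gives $\Pi(\theta)\ge\E[Y^A_\theta]\ge\E[\inf_tY^A_t]$. It therefore suffices to find $\theta_n\in\Theta_e$ and $A^n\in\mathcal A$ with $\Pi(\theta_n)\le\E[\inf_tY_t^{A^n}]+o(1)$.

Let $n\ge2$ and $t_j=jT/n$. Let $\Delta_n$ be the sum of the moduli of continuity of $G$ and $H$ at $T/n$, so that $\E[\Delta_n]\to0$. Put $\widehat H_j=\lceil nH_{t_j}\rceil/n$ for $1\le j<n$ and $\widehat H_n=\lceil nG_T\rceil/n$. The index $n$ will stand for no cancellation. Let $\varepsilon_j\in(0,1/n)$ be a strictly increasing function of the first coordinate of $W_{t_j}-W_{t_{j-1}}$. For a random probability vector $a=(a_1,\dots,a_n)$ with $a_i$ being $\F_{t_i}$-measurable, set
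\begin{align*}
y_j(a)=\sum_{i<j}a_iG_{t_i}+\Big(1-\sum_{i<j}a_i\Big)\widehat H_j+\varepsilon_j .
\end{align*}
Let $\pi$ range over all $\F_T$-measurable probability vectors. Both strategy sets are convex and weak$^*$ compact in $L^\infty$, and $\E\sum_j\pi_jy_j(a)$ is affine and weak$^*$ continuous in each variable. By Sion's theorem \cite{Sion} there is a saddle point $(a,\pi)$, with $a$ maximising.

If $i<j$ and $y_i(a)=y_j(a)$, then $\varepsilon_j$ equals one of countably many $\F_{t_{j-1}}$-measurable variables, because $\widehat H_j$ takes countably many values. This has probability zero. Hence $j\mapsto y_j(a)$ has a unique minimiser $j^*$, and $\pi$ is the unit mass at $j^*$. Put $\theta_n=t_{j^*}$ if $j^*<n$ and $\theta_n=\infty$ otherwise. Since $j^*$ is the last index at which the adapted sequence $y_j(a)$ equals its running minimum, $\theta_n\in\Theta_e$.

Postponing a stopping time $\tau$ to the first point of $\{t_1,\dots,t_n\}$ not before it costs the holder at most $\Delta_n$. This remains true if she is cancelled in between, because $H\ge G$. The saddle point property now gives
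\begin{align*}
\Pi(\theta_n)\le\E\big[\min_jy_j(a)\big]+\E[\Delta_n].
\end{align*}
Let $A^n$ put mass $a_i$ at $t_i$. Given $t$, let $j\ge1$ be the least index with $t\le t_j$, and let $j=n$ if $t=\infty$. Then $Y^{A^n}_t\ge y_j(a)-2/n-\Delta_n$, where for $j=n$ we use $H_T\ge G_T$. The last two inequalities complete the proof.
\end{proof}

\begin{Example}\label{gap}
Let $T=3$ and $H_t=2+2t$. Let $G_t=2\PP(W_2>W_1\,|\,\F_t)$ for $t\le2$ and $G_t=tG_2/2$ for $t\ge2$. Then $G_t\wedge M_t=G_{t\wedge2}$ is a martingale, so the left-hand side of \eqref{weak} is $1$. If $A$ puts mass $1/2$ at each of the times $1$ and $3$, then $\inf_tY^A_t$ equals $1/2$ or $2$ with equal probabilities. The right-hand side of \eqref{weak} is therefore at least $5/4$.
\end{Example}

\subsection{The Markovian Problem}\label{sec:markov}
From now on $W$ is one-dimensional,
\begin{align*}
dX_t=(r-q)X_t\,dt+\sigma(X_t)X_t\,dW_t,\qquad G(t,x)=e^{-rt}(K-x)^+,\qquad H(t,x)=e^{-rt}h(x),
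\end{align*}
and $G_t=G(t,X_t)$, $H_t=H(t,X_t)$. The following is in force for the rest of the paper.

\begin{Assumption}\label{ass}
We have $K>0$, $r>0$ and $0\le q\le r$. The function $\sigma>0$ is $C^\infty$ on $(0,\infty)$, and $\sigma$, $1/\sigma$ and $x\sigma'(x)$ are bounded. The function $h$ is bounded, non-increasing and right-continuous, and $h(x)\ge(K-x)^++\delta$ for some $\delta>0$.
\end{Assumption}

Let $\LX$ be the generator of $X$. For $x<K$,
\begin{align}
(\partial_t+\LX)G=-f,\qquad f(t,x)=e^{-rt}(rK-qx)>0. \label{drift}
\end{align}
We use the following standard properties of non-degenerate diffusions.
\begin{itemize}
\item[(X1)] Immediately after any stopping time $\rho<T$, the process $X$ takes values above $X_\rho$. Hence $H$ takes values strictly below $H_\rho$.
\item[(X2)] With positive probability, $X$ stays uniformly close to any given positive continuous path issuing from its starting point. After the initial time its law has no atoms.
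\item[(X3)] Call a bounded Borel function $u(t,x)$ \emph{harmonic} in an open set if it has the mean value property for the exits of $(s,X_s)$ from small rectangles. Such a function is smooth and satisfies $u_t+\LX u=0$. If it is continuous up to a smooth lateral boundary curve and has smooth values there, then it is smooth up to that curve, see \cite[Chapter IV]{LSU}.
\end{itemize}

For $m\in(0,\infty]$, under $\PP_{t,x,m}$ let $X_t=x$ and
\begin{align*}
M_s=m\wedge\min_{t\le u\le s}H_u,\qquad \zeta=\inf\{s\ge t:G_s\ge M_s\}\wedge T .
\end{align*}
As $h$ is lower semi-continuous, the minimum is attained and $M$ is right-continuous. At a jump of $M$ we have $M=H>G$. Consequently $G\wedge M$ is continuous. Moreover, if $m\ge G(t,x)$, then $G\le M$ on $[t,\zeta]$, with equality at $\zeta$ when $\zeta<T$. Define
\begin{align}
v(t,x,m)=\sup_{t\le\tau\le T}\E_{t,x,m}[G_\tau\wedge M_\tau],\qquad V(t,x)=v(t,x,\infty). \label{osp}
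\end{align}
The function $v$ is non-decreasing in $m$, satisfies $G\wedge m\le v\le m$, and equals $V$ when $m\ge K\wedge H(t,x)$. The left-hand side of \eqref{weak} is $V(0,x)$. We shall also need the hitting times
\begin{align*}
T_m=\inf\{s\in[t,T]:G_s\ge m\},\qquad S_m=\inf\{s\in[t,T]:H_s\le m\},\qquad\inf\emptyset=\infty .
\end{align*}

\begin{Lemma}\label{basic}
The function $v$ is continuous, and $t\mapsto e^{rt}v(t,x,e^{-rt}m)$ is non-increasing. The process $v(s,X_s,M_s)$ is a continuous supermartingale whose compensator increases only when it equals $G_s\wedge M_s$. The first time of equality is the smallest optimal time in \eqref{osp}, and it does not exceed $\zeta$.
\end{Lemma}
\begin{proof}
See Appendix \ref{app1}.
\end{proof}

\subsection{The Continuation and Stopping Sets}\label{sec:sets}
The table collects the functions used below.
\begin{center}
\begin{tabular}{ll}
\toprule
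\textbf{Notation}&\textbf{Description}\\
\midrule
$\kappa(t,x,m)$&Early exercise premium as a fraction of its largest possible size\\
$b(t)$, $\beta(t)$&Exercise boundary, and the discounted payoff $G(t,b(t))$ on it\\
$\ell(t,m)$&Stock price $K-e^{rt}m$, at which $G=m$\\
$t_m$&First time at which $\beta\le m$\\
$k(t,m)$&Limit of $\kappa$ at $x=\ell(t,m)$, which will be the probability of cancellation\\
\bottomrule
\end{tabular}
\end{center}
For $G(t,x)<m<\infty$, let
\begin{align*}
\kappa(t,x,m)=\frac{v(t,x,m)-G(t,x)}{m-G(t,x)} .
\end{align*}
By (X2), the process $G$ stays below $m$ with positive probability, so $0\le\kappa<1$. The rest of the paper depends on the following monotonicity.

\begin{Lemma}\label{key}
Let $x\le K$ and $G(t,x)<m<\infty$. Then $\kappa(s,y,n)\le\kappa(t,x,m)$ whenever
\begin{align}
s\ge t,\qquad y\le x,\qquad e^{rs}n\ge e^{rt}m,\qquad G(s,y)<n<\infty. \label{order}
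\end{align}
\end{Lemma}
\begin{proof}
Let $\bar\kappa=\sup_{n\ge m}\kappa(t,x,n)\le1$. We first prove the bound with $\bar\kappa$ on the right, and then show that $\bar\kappa=\kappa(t,x,m)$.

(i) If $u\ge t$ and $e^{ru}n\ge e^{rt}m$, the time monotonicity in Lemma \ref{basic} gives
\begin{align}
\kappa(u,x,n)\le\kappa(t,x,e^{r(u-t)}n)\le\bar\kappa. \label{atx}
\end{align}
Start from a point $(s,y,n)$ satisfying \eqref{order}. Let $\rho$ be the minimum of the optimal time and the hitting time of $x$. Then
\begin{align*}
v(\rho,X_\rho,M_\rho)\le(1-\bar\kappa)G_\rho+\bar\kappa n .
\end{align*}
Indeed, at the optimal time the left-hand side is at most $G_\rho\wedge n$. If $X_\rho=x$, it is at most $v(\rho,x,n)$ and \eqref{atx} applies. Up to time $\rho$, the value process is a martingale and, by \eqref{drift}, $G$ is a supermartingale. Taking expectations, we obtain $\kappa(s,y,n)\le\bar\kappa$.

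(ii) Start from $(t,x,n)$ with $n>m$, and let $\rho$ be the minimum of the optimal time and $T_m$. At the optimal time the value process equals $G_\rho$. If $\rho=T_m$, then $G_\rho=m$ and $X_\rho<x$, so step (i) applies to $(\rho,X_\rho,n)$. In both cases
\begin{align*}
v(\rho,X_\rho,M_\rho)\le G_\rho+\bar\kappa(n-m).
\end{align*}
Since $G_\rho\le m\wedge M_\rho$, we have $\E[G_\rho]\le v(t,x,m)$. Hence $v(t,x,n)\le v(t,x,m)+\bar\kappa(n-m)$, which can be written as
\begin{align*}
\big(m-G(t,x)\big)\big(\bar\kappa-\kappa(t,x,m)\big)\le\big(n-G(t,x)\big)\big(\bar\kappa-\kappa(t,x,n)\big).
\end{align*}
As $v(t,x,n)$ is constant for $n\ge K$, the supremum $\bar\kappa$ is approached along a bounded sequence of $n$. The right-hand side tends to zero along this sequence, so $\kappa(t,x,m)=\bar\kappa$.
\end{proof}

\begin{Proposition}\label{sets}
There is a non-decreasing function $b:[0,T)\to(0,K)$ such that, for $t<T$ and $m\in(G(t,x),\infty]$,
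\begin{align*}
v(t,x,m)=G(t,x)\iff x\le b(t).
\end{align*}
Put $b(T)=K$ and $\beta(t)=G(t,b(t))$. The smallest optimal time in \eqref{osp} is
\begin{align}
\tau^*=\zeta\wedge\inf\{s\ge t:X_s\le b(s)\}, \label{taustar}
\end{align}
and
\begin{align}
v(t,x,m)=V(t,x)\qquad\text{if }m\ge\beta(t)\vee G(t,x). \label{flat}
\end{align}
\end{Proposition}
\begin{proof}
For $t<T$ we have $v>0$, so $v=G$ is possible only if $x<K$. For small $\epsilon>0$ the process $e^{-rs}X_s^{-\epsilon}$ is a supermartingale. A multiple of $x^{-\epsilon}$ dominates $(K-x)^+$ and touches it at some $x_0>0$, whence $V(t,x_0)=G(t,x_0)$ for all $t$.

Suppose that $v(t,x,m)=G(t,x)$ for one $m>G(t,x)$, which we may take to be finite. Lemma \ref{key} with large $n$ gives $V(s,y)=G(s,y)$ for all $s\ge t$ and $y\le x$. Conversely, $V(t,x)=G(t,x)$ implies $v(t,x,m)=G(t,x)$ for every $m>G(t,x)$. This proves the first claim with $b(t)=\max\{x:V(t,x)=G(t,x)\}$, and \eqref{taustar} follows from Lemma \ref{basic}.

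Finally, the optimal time for $V(t,x)$ satisfies $X_{\tau^*}\ge x\wedge b(t)$. Its payoff is thus at most $\beta(t)\vee G(t,x)$, which gives \eqref{flat}.
\end{proof}

In particular, the free boundary does not depend on $m$.

\begin{Lemma}\label{regular}
(i) The function $b$ is continuous on $[0,T]$.

(ii) For $m\ge G(t,x)$ and every stopping time $\rho\le\zeta$,
\begin{align}
v(t,x,m)=\E_{t,x,m}\Big[v(\rho,X_\rho,M_\rho)+\int_t^\rho f(s,X_s)I\{X_s\le b(s)\}\,ds\Big]. \label{dyn}
\end{align}

(iii) Smooth fit holds: for $t\in(0,T)$, we have $V(t,x)-G(t,x)=o(x-b(t))$ as $x\downarrow b(t)$.
\end{Lemma}
\begin{proof}
See Appendix \ref{app2}.
\end{proof}

\subsection{The Az\'ema Supermartingale}\label{sec:azema}
We now construct the writer's strategy, starting from its conditional survival probability. The function $\beta$ is continuous and decreases strictly to $\beta(T)=0$. For $m\in(0,\infty)$, let $t_m=\inf\{t\ge0:\beta(t)\le m\}<T$ and $\ell(t,m)=K-e^{rt}m$. Note that $b(t)<\ell(t,m)<K$ for $t<t_m$. Define
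\begin{align*}
k(t,m)=\lim_{x\downarrow\ell(t,m)}\kappa(t,x,m)\quad(t<t_m),\qquad k(t,m)=0\quad(t\ge t_m).
\end{align*}
The limit is monotone by Lemma \ref{key}. Put
\begin{align*}
z(t,x,m)&=1-\E_{t,x}\big[k(T_m,m)I\{T_m<S_m\}\big],\\
w(t,x,m)&=\begin{cases}v(t,x,m)-m,&G(t,x)<m,\\ \big(1-k(t,m)\big)\big(G(t,x)-m\big),&G(t,x)\ge m.\end{cases}
\end{align*}
Observe that $z=1-k(t,m)$ on $\{G\ge m\}$ and $z=1$ on $\{H\le m\}$.

\begin{Lemma}\label{zw}
Fix $m\in(0,\infty)$.

(i) The function $k(\cdot,m)$ is non-increasing and continuous on $(0,T]$. On $(0,t_m)$ it is smooth and takes values in $(0,1)$.

(ii) We have $w\ge z\,(G-m)$ everywhere.

(iii) On the open set $\{0<t<t_m,\ H>m\}$, the functions $z$ and $w$ are continuous, and they are smooth up to the curve $x=\ell(t,m)$ from either side. They are harmonic where $G<m$. Across the curve, $w_x$ is continuous and $z_x$ has a non-negative jump.
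\end{Lemma}
\begin{proof}
Lemma \ref{key} gives
\begin{align}
k(s,m)\le\kappa(t,x,m)\qquad\text{for }s\ge t,\quad\ell(t,m)<x\le K. \label{kk}
\end{align}
Thus $k(\cdot,m)$ is non-increasing and less than $1$. For $t<t_m$ and $n>m$, the same lemma and Proposition \ref{sets} give $k(t,m)\ge\kappa(t,\ell(t,m),n)>0$. If $t_m>0$, let $s=t\uparrow t_m$ in \eqref{kk} and then $x\downarrow\ell(t_m,m)=b(t_m)$. Smooth fit yields $k(t_m-,m)=0$.

In $O=\{0<t<t_m,\ G<m<H\}$ it is not optimal to stop and $M$ remains equal to $m$. Hence $v(\cdot,\cdot,m)$ is harmonic in $O$. Since $H\ge G+\delta e^{-rT}$, the set $O$ contains a one-sided neighbourhood of the curve, and $v=m$ on the curve. By (X3), $v$ is smooth up to the curve. From $v-m=(1-\kappa)(G-m)$ we get
\begin{align*}
v_x(t,\ell(t,m)+,m)=-e^{-rt}\big(1-k(t,m)\big).
\end{align*}
So $k(\cdot,m)$ is smooth on $(0,t_m)$ and $w_x$ is continuous across the curve.

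The function $z$ is harmonic in $O$ by the strong Markov property. It takes the smooth values $1-k(t,m)$ continuously on the curve, whose points are regular, so (X3) applies again. The monotonicity of $k$ gives $z\ge1-k(t,m)$, with equality for $x\le\ell(t,m)$. This determines the sign of the jump of $z_x$, and (i) and (iii) are proved.

In (ii) there is equality on $\{G\ge m\}$. On $\{G<m\}$ the claim reads $\kappa\ge1-z$, which follows from \eqref{kk} if $x\le K$. If $x>K$, let $\rho$ be the hitting time of $K$ and $E=\{\rho<S_m\wedge T\}$. By Lemma \ref{basic} and the case $x=K$,
\begin{align*}
v(t,x,m)\ge\E[v(\rho,K,m)I_E]\ge m\,\E\big[(1-z(\rho,K,m))I_E\big]=m\big(1-z(t,x,m)\big),
\end{align*}
as required.
\end{proof}

Suppose that $G$ has just risen to the level $m$ of an earlier minimum of $H$. The writer is to have cancelled at that minimum with probability $k$. The next lemma uses the subsequent motion of the stock to decide on which paths he does so. These will be the paths with $\xi_\nu=0$.

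\begin{Lemma}\label{test}
Let $\rho>0$ be a stopping time and $m=G_\rho$, and work on the event $\{m>0,\ \rho<t_m\}$. Put $\nu=t_m\wedge\inf\{s\ge\rho:H_s\le m\}$, $z_s=z(s,X_s,m)$ and $w_s=w(s,X_s,m)$. Then $z_\nu=1$ and $w_\nu=V(\nu,X_\nu)-m$. Moreover, there is a continuous adapted process $\xi$ on $[\rho,\nu]$, with values in $[0,1]$, such that

(i) $\xi_\rho=1$ and $\xi_\nu\in\{0,1\}$;

(ii) $\xi z$ is a continuous martingale and $\xi w$ is a continuous supermartingale on $[\rho,\nu]$.
\end{Lemma}
\begin{proof}
All the functions involved are jointly Borel in $(t,x,m)$. We condition on $\F_\rho$ and regard $m$ as a constant.

We first examine the time $\nu$. If $H_\nu\le m$, then $G_\nu<m$ and $v(\nu,X_\nu,m)=V(\nu,X_\nu)$. The quadrant $[\nu,T]\times[X_\nu,\infty)$ lies in $\{H\le m\}$, so $\PP_{s,y}(S_m<T_m)\to1$ as $(s,y)$ approaches its vertex. Hence $z_s\to1=z_\nu$ as $s\uparrow\nu$. If $\nu=t_m$, then $z_s\ge1-k(s,m)\to1=z_\nu$. In this case $w_\nu=V(\nu,X_\nu)-m$ follows from \eqref{flat} when $G_\nu<m$, and from $X_\nu\le b(\nu)$ otherwise. In both cases $w_s\to w_\nu$, by the continuity of $v$ and $k(\cdot,m)$.

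By Lemma \ref{zw}, \eqref{drift} and the change-of-variable formula \cite{PeskirCV}, on $[\rho,\nu)$ we have
\begin{align*}
dz_s=\alpha_s\,dW_s+d\Lambda_s,\qquad dw_s=\alpha'_s\,dW_s+\frac{w_s}{z_s}\,d\Lambda_s-z_sf(s,X_s)I\{G_s>m\}\,ds .
\end{align*}
Here $\alpha$ and $\alpha'$ are locally bounded, and $z_s\ge1-k(\rho,m)>0$. The measure $d\Lambda\ge0$ is the sum of $-k_t(s,m)I\{G_s>m\}\,ds$ and a non-negative multiple of the local time on the curve $\{G=m\}$. The local time does not contribute to $dw$, because $w=0$ on the curve.

Let $d_s>0$ be the distance from $(s,X_s)$ to the closed set $\{t\ge t_m\}\cup\{H\le m\}$. Put $\lambda_s=\pm d_s^{-2}$, with the sign chosen so that $\lambda_s(\alpha'_s-\alpha_sw_s/z_s)\le0$. On $[\rho,\nu)$ solve
\begin{align}
d\xi_s=\xi_s(1-\xi_s)\lambda_s\Big(dW_s-\frac{\alpha_s}{z_s}\,ds\Big)-\frac{\xi_s}{z_s}\,d\Lambda_s,\qquad\xi_\rho=1. \label{sde}
\end{align}
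The coefficients are locally Lipschitz in $\xi$. The solution is a stochastic exponential, so it is positive. The process $1-\xi$ solves a linear equation with zero initial value and non-negative forcing $(\xi/z)\,d\Lambda$, so it is non-negative. Hence there is no explosion and $0<\xi\le1$.

By the product rule, the finite variation part of $d(\xi z)$ is
\begin{align*}
\xi\,d\Lambda-\xi(1-\xi)\lambda\alpha\,ds-\xi\,d\Lambda+\xi(1-\xi)\lambda\alpha\,ds=0,
\end{align*}
while that of $d(\xi w)$ is
\begin{align*}
-\xi zfI\{G>m\}\,ds+\xi(1-\xi)\lambda\Big(\alpha'-\frac{\alpha w}{z}\Big)ds\le0 .
\end{align*}
Both products are bounded. In particular $\xi z$ converges as $s\uparrow\nu$, and so does $\xi$, since $z_s\to1$. This defines $\xi_\nu$ and proves (ii).

The bounded martingale $\xi z$ and the bounded submartingale $z$ have finite quadratic variation on $[\rho,\nu)$, and $z$ is bounded away from zero. Their ratio $\xi$ therefore satisfies
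\begin{align*}
\int_\rho^\nu\xi_s^2(1-\xi_s)^2d_s^{-4}\,ds<\infty .
\end{align*}
By the H\"older continuity of $X$, we have $d_s=O((\nu-s)^{1/3})$, so $d_s^{-4}$ is not integrable near $\nu$. It follows that $\xi_\nu\in\{0,1\}$.
\end{proof}

We apply the lemma repeatedly, under $\PP_{0,x,\infty}$. Let $\nu_0=0$. Round $n$ starts at $\nu_n$, and we set
\begin{align*}
M^n_s=\min_{\nu_n\le u\le s}H_u,\qquad\zeta_n=\inf\{s\ge\nu_n:G_s\ge M^n_s\}\wedge T,\qquad m_n=M^n_{\zeta_n}.
\end{align*}
Let $\gamma_n$ be the last time in $[\nu_n,\zeta_n]$ at which $H=m_n$. If $\zeta_n<t_{m_n}$, apply Lemma \ref{test} with $\rho=\zeta_n$, and denote the resulting time and process by $\nu_{n+1}$ and $\xi^n$. Otherwise put $\nu_{n+1}=\zeta_n$ and $\xi^n=1$. The procedure ends when $\zeta_n=T$. There are finitely many rounds, because the continuous process $G$ rises by at least $\delta e^{-rT}$ over $[\gamma_n,\zeta_n]$ whenever $\zeta_n<T$.

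Let $N$ be the first $n$ with $\xi^n_{\nu_{n+1}}=0$, and define
\begin{align*}
\theta^*=\gamma_N,\qquad\chi=\nu_{N+1},
\end{align*}
with $\theta^*=\chi=\infty$ if there is no such $n$. Then $\chi$ is a stopping time, and $\chi<T$ when it is finite.

\begin{Proposition}\label{azema}
(i) The time $\theta^*$ is a last exit time. More precisely,
\begin{align}
\theta^*=\sup\{s<\chi:H_s=M_s\}\qquad\text{on }\{\chi<\infty\}. \label{lastexit}
\end{align}

(ii) Let $\tau$ be a stopping time. On the event $\{\tau<\chi,\ \nu_n\le\tau<\nu_{n+1}\}$, put $m=M^n_{\tau\wedge\zeta_n}$. Then $H_{\theta^*}=m$ if $\theta^*\le\tau$, and
\begin{align*}
\PP(\theta^*>\tau\,|\,\F_\tau)=\begin{cases}z(\tau,X_\tau,m),&\tau<\zeta_n,\\ \xi^n_\tau\,z(\tau,X_\tau,m),&\tau\ge\zeta_n.\end{cases}
\end{align*}
\end{Proposition}
\begin{proof}
(i) Let $n<N<\infty$. We have $H\ge m_n$ on $[\nu_n,\nu_{n+1})$. Either $H_{\nu_{n+1}}\le m_n$, in which case $m_n\ge m_{n+1}$, or $\nu_{n+1}\ge t_{m_n}$, in which case $m_n\ge\beta(\nu_{n+1})\ge\beta(\zeta_N)>m_N$. By backward induction $m_n\ge m_N$ for all $n\le N$. Thus $H_{\gamma_N}=M_{\gamma_N}=m_N$, while $H>m_N$ on $(\gamma_N,\chi)$. This proves \eqref{lastexit}. So $\theta^*$ is the end of the optional set $\{s\le T:s<\chi,\ H_s=M_s\}\cup\{s>T:\chi=\infty\}$.

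(ii) On the given event, $\theta^*\le\tau$ holds if and only if $\gamma_n\le\tau$ and $\xi^n_{\nu_{n+1}}=0$, and then $H_{\theta^*}=m$. If $\tau\ge\zeta_n$, the first condition is automatic, and the formula is the martingale property in Lemma \ref{test}. In particular,
\begin{align}
\PP(\xi^n_{\nu_{n+1}}=0\,|\,\F_{\zeta_n})=k(\zeta_n,m_n). \label{prob}
\end{align}
If $\tau<\zeta_n$, count $T_m$ and $S_m$ from time $\tau$. The events $\{\gamma_n\le\tau,\ \zeta_n<T\}$ and $\{T_m<S_m\wedge T\}$ coincide almost surely; when $H_\tau=m$, both are null by (X1). On these events $\zeta_n=T_m$ and $m_n=m$. The formula now follows from \eqref{prob} and the definition of $z$.
\end{proof}

\subsection{The Optimal Stopping and Cancellation Rules}\label{sec:rule}

\begin{Theorem}\label{main}
Suppose that Assumption \ref{ass} holds. Let $X_0=x>0$ and $M_t=\min_{s\le t}H_s$. Let $\tau^*$ be given by \eqref{taustar}, and let $\theta^*$ be the last exit time of Proposition \ref{azema}.

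(i) For all stopping times $\tau\le T$ and all random times $\theta\in\Theta$,
\begin{align*}
J(\tau,\theta^*)\le J(\tau^*,\theta^*)=V(0,x)\le J(\tau^*,\theta).
\end{align*}
In particular,
\begin{align*}
\min_{\theta\in\Theta}\ \sup_\tau\ \E\big[G_\tau I\{\tau<\theta\}+H_\theta I\{\theta\le\tau\}\big]=\max_\tau\ \E\Big[G_\tau\wedge\min_{s\le\tau}H_s\Big].
\end{align*}

(ii) Let $\theta\in\Theta$ be any minimiser of $\Pi$. Almost surely on $\{\theta\le\tau^*\}$, we have $G_{\tau^*}=M_{\tau^*}$, and $\theta$ is the unique time at which $H$ attains its minimum over $[0,\tau^*]$. Moreover,
\begin{align}
\PP(\theta\le\tau^*\,|\,\F_{\tau^*})=k(\tau^*,M_{\tau^*}). \label{forced}
\end{align}

(iii) The value function has the early exercise premium representation
\begin{align}
V(t,x)=\E_{t,x,\infty}[G_\zeta]+\int_t^T\E_{t,x,\infty}\big[e^{-rs}(rK-qX_s)I\{X_s\le b(s),\ s<\zeta\}\big]\,ds . \label{eep}
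\end{align}
The boundary $b$ is the only continuous non-decreasing function $c:[0,T)\to(0,K)$ such that, for all $t\in[0,T)$,
\begin{align}
e^{-rt}(K-c(t))=\E_{t,c(t),\infty}[G_\zeta]+\int_t^T\E_{t,c(t),\infty}\big[e^{-rs}(rK-qX_s)I\{X_s\le c(s),\ s<\zeta\}\big]\,ds . \label{volterra}
\end{align}
\end{Theorem}

\begin{rem}
The time $\zeta$ is defined by the contract alone, so $c$ is the only unknown in \eqref{volterra}. Since $0<k(t,m)<1$ for $0<t<t_m$, \eqref{forced} shows that when $\zeta$ can precede the hitting time of $b$, it is optimal neither always to cancel at the minimum nor never to do so.
\end{rem}

\begin{proof}[Proof of (i)]
The payoff of $\tau^*$ against any $\theta$ is at least $G_{\tau^*}\wedge M_{\tau^*}$, so $J(\tau^*,\theta)\ge V(0,x)$. It remains to show that $J(\tau,\theta^*)\le V(0,x)$. For $s\le\chi\wedge T$, put
\begin{align*}
Q_s=\begin{cases}v(s,X_s,M_s^n),&\nu_n\le s\le\zeta_n,\\ m_n+\xi_s^n\,w(s,X_s,m_n),&\zeta_n<s\le\nu_{n+1},\end{cases}
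\end{align*}
where only the rounds $n\le N$ are used, and keep $Q$ constant after $\chi$.

The pieces join continuously. At $\zeta_n<T$ we have $v=m_n$ and $w=0$. If $\zeta_n<\nu_{n+1}$, Lemma \ref{test} shows that round $n$ ends at the value $V(\nu_{n+1},X_{\nu_{n+1}})$ when $n<N$, and at $m_N=H_{\theta^*}$ when $n=N$. If $\zeta_n=\nu_{n+1}<T$, then $X_{\zeta_n}\le b(\zeta_n)$, so $m_n=G_{\zeta_n}=V(\zeta_n,X_{\zeta_n})$. Every round starts at the value $V$. By Lemmas \ref{basic} and \ref{test} and bounded convergence, $Q$ is a bounded supermartingale with $Q_0=V(0,x)$.

Let $R_\tau=G_\tau I\{\tau<\theta^*\}+H_{\theta^*}I\{\theta^*\le\tau\}$. If $\tau\ge\chi$ or $\tau=T$, then $R_\tau=Q_\tau$. Otherwise Proposition \ref{azema} (ii) applies for some $n$. With $\xi^n_\tau$ read as $1$ when $\tau<\zeta_n$, Lemma \ref{zw} (ii) gives
\begin{align*}
\E[R_\tau\,|\,\F_\tau]=m+\xi_\tau^n\,z(\tau,X_\tau,m)(G_\tau-m)\le m+\xi^n_\tau\,w(\tau,X_\tau,m)=Q_\tau .
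\end{align*}
Hence $J(\tau,\theta^*)\le\E[Q_\tau]\le V(0,x)$.
\end{proof}

\begin{proof}[Proof of (ii)]
We have $J(\tau^*,\theta)\le\Pi(\theta)=\E[G_{\tau^*}]$, while the payoff of $\tau^*$ is at least $G_{\tau^*}$. So this payoff equals $G_{\tau^*}$ almost surely, and $\tau^*$ is a best response to $\theta$. On $\{\theta\le\tau^*\}$ it follows that $H_\theta=G_{\tau^*}=M_{\tau^*}$. All minimisers of $H$ over $[0,\tau^*]$ then lie strictly before $\tau^*$, because $H>G$. If there were two, take a rational $u$ between them. The stopping time $\inf\{s\ge u:H_s\le M_u\}$ would also be a minimiser, which contradicts (X1).

Let $\hat k$ be the left-hand side of \eqref{forced}, and put $m=M_{\tau^*}$. On $\{G_{\tau^*}<m\}$ we have $\hat k=0$ and $\tau^*\ge t_m$, so \eqref{forced} holds. This covers the case $\tau^*=0$. Assume that $\tau^*>0$ and work on $\{G_{\tau^*}=m\}$, where $X_{\tau^*}=\ell(\tau^*,m)$ and $\tau^*\le t_m$.

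The holder cannot gain by exercising earlier. Let $\rho_j<\tau^*$ be stopping times increasing to $\tau^*$. Replacing $\tau^*$ by $\rho_j$ on an arbitrary event of $\F_{\rho_j}$, we obtain
\begin{align*}
G_{\rho_j}+(M_{\rho_j}-G_{\rho_j})\,\PP(\theta\le\rho_j\,|\,\F_{\rho_j})\le\E[G_{\tau^*}\,|\,\F_{\rho_j}]=v(\rho_j,X_{\rho_j},M_{\rho_j}).
\end{align*}
That is, $\PP(\theta\le\rho_j\,|\,\F_{\rho_j})\le\kappa(\rho_j,X_{\rho_j},M_{\rho_j})$. The left-hand side tends to $\hat k$, since $\theta\ne\tau^*$ and the filtration is Brownian. Also $M_{\rho_j}=m$ for large $j$. By Lemma \ref{key} and the continuity of $v$, we get $\hat k\le\kappa(\tau^*,y,m)$ for all $y\in(X_{\tau^*},K]$. Letting $y\downarrow X_{\tau^*}$ gives $\hat k\le k(\tau^*,m)$, where smooth fit is used if $\tau^*=t_m$.

Nor can she gain by exercising later. Suppose that $\tau^*<t_m$ and let $n=m+\epsilon$. Let $\tau'\ge\tau^*$ be the optimal time for $v(\tau^*,X_{\tau^*},n)$, so that $G_{\tau'}\le n$. Its payoff against $\theta$ is $m$ on $\{\theta\le\tau^*\}$ and at least $G_{\tau'}$ elsewhere. It is therefore at least $G_{\tau'}-\epsilon I\{\theta\le\tau^*\}$. Hence $v(\tau^*,X_{\tau^*},n)-\epsilon\hat k\le m$, that is, $\hat k\ge\kappa(\tau^*,X_{\tau^*},n)$. By Lemma \ref{key}, the last quantity is at least $k(s,m)$, where $e^{rs}m=e^{r\tau^*}n$. Letting $\epsilon\downarrow0$ along a sequence and using Lemma \ref{zw} (i), we find that $\hat k\ge k(\tau^*,m)$.
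\end{proof}

\begin{proof}[Proof of (iii)]
Taking $\rho=\zeta$ in \eqref{dyn} gives \eqref{eep}, and setting $x=b(t)$ shows that $b$ solves \eqref{volterra}.

Let $c$ be any solution in the stated class. For $m\ge G(t,x)$, define
\begin{align*}
U(t,x,m)=\E_{t,x,m}\Big[G_\zeta+\int_t^\zeta f(s,X_s)I\{X_s\le c(s)\}\,ds\Big],\qquad F=U-G .
\end{align*}
The function $F$ is bounded, and it vanishes when $t=T$ or $m=G(t,x)$. By the strong Markov property, for all stopping times $\rho\le\zeta$,
\begin{align}
U(t,x,m)=\E_{t,x,m}\Big[U(\rho,X_\rho,M_\rho)+\int_t^\rho f(s,X_s)I\{X_s\le c(s)\}\,ds\Big]. \label{dynU}
\end{align}
Equation \eqref{volterra} says that $F(t,c(t),\infty)=0$.

\emph{Step 1: $F=0$ on $\{x\le c(t)\}$ for every $m$.} Let $\Phi$ be the supremum of $|F(t,c(t),m)|$ over $t<T$ and $m\ge G(t,c(t))$. For $x\le c(t)$, apply \eqref{dynU} and \eqref{drift} up to the minimum of $\zeta$ and the hitting time of $c$. The integrals cancel, and so $|F|\le\Phi$ on $\{x\le c(t)\}$.

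Next apply \eqref{dynU} at $(t,c(t),\infty)$ with $\rho=\zeta\wedge T_m$. This $\rho$ is the time $\zeta$ associated with the initial value $m$, whence
\begin{align*}
0=F(t,c(t),m)+\E_{t,c(t),\infty}\big[F(T_m,X_{T_m},M_{T_m})I\{T_m<\zeta\}\big].
\end{align*}
Here $X_{T_m}\le c(t)\le c(T_m)$. Moreover, $G$ is Lipschitz in $(t,\log x)$, and $\log X$ has bounded coefficients. The last display and the definition of $U$ thus give, respectively,
\begin{align*}
|F(t,c(t),m)|\le\Phi\,\PP_{t,c(t)}(T_m<T),\qquad|F(t,c(t),m)|\le C\big(\E_{t,c(t)}[T_m\wedge T-t]\big)^{1/2}.
\end{align*}
The starting points $c(t)$ lie in the compact set $[c(0),K]$, where $X$ is non-degenerate. Hence the second bound tends to zero with $m-G(t,c(t))$, uniformly in $t$. If $\Phi>0$, choose $\eta>0$ such that this bound is at most $\Phi/2$ when $m-G(t,c(t))<\eta$. For the remaining $m$, the level $m$ is not reached as long as $X$ stays above $c(t)-\eta$. By (X2) and compactness, this event has probability at least some $\epsilon>0$ independent of $t$. The first bound is then at most $(1-\epsilon)\Phi$, a contradiction. So $\Phi=0$.

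\emph{Step 2: $c=b$.} We can now argue as in \cite{Peskir}. Take $\rho=\zeta\wedge\inf\{s\ge t:X_s\le c(s)\}$ in \eqref{dynU}. Step 1 gives $U=\E[G_\rho]\le v$.

Suppose that $c(t)<b(t)$. Start from $(t,c(t),\infty)$, where $U=v=G$, and let $\rho=\zeta\wedge\inf\{s\ge t:X_s\ge b(s)\}$. Subtracting \eqref{dynU} from \eqref{dyn}, we obtain
\begin{align*}
0=\E\big[(v-U)(\rho,X_\rho,M_\rho)\big]+\E\int_t^\rho f(s,X_s)I\{X_s>c(s)\}\,ds .
\end{align*}
The first term is non-negative. The second is positive, by (X2) and the continuity of $b$ and $c$. This contradiction shows that $c\ge b$. Consequently,
\begin{align*}
0\ge(U-v)(t,x,\infty)=\E_{t,x,\infty}\int_t^\zeta f(s,X_s)I\{b(s)<X_s\le c(s)\}\,ds .
\end{align*}
The right-hand side would be positive for $x\in(b(t),c(t))$, so $c=b$.
\end{proof}

Let $V^A$ and $B$ denote the value function and the exercise boundary of the standard American put. They coincide with $V$ and $b$ for the prohibitive price $h\equiv2K$.

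\begin{Cor}\label{worthless}
Suppose that Assumption \ref{ass} holds and let $x>B(0)$. Then $V(0,x)=V^A(0,x)$ if and only if $\inf h\ge K-B(0)$.
\end{Cor}
\begin{proof}
Clearly $V\le V^A$. Let $\tau_B$ be the smallest optimal time for the American put. If $\inf h\ge K-B(0)$, then $G_{\tau_B}\le e^{-r\tau_B}(K-B(0))\le M_{\tau_B}$, so $V(0,x)\ge V^A(0,x)$.

Otherwise, choose $y\in(B(0),x\wedge K)$ and $x'>x$ with $h(x')<K-y$. By (X2), with positive probability $X$ rises to $x'$ and then falls to $y$ in an arbitrarily short time, while staying above $B$. On this event $\tau^*\le\zeta<\tau_B$. Thus $\tau^*$ is not optimal for the American put, and $V(0,x)=\E[G_{\tau^*}]<V^A(0,x)$.
\end{proof}

\begin{rem}
For the Israeli put in the Black--Scholes model without dividends, an uninformed writer has no use for his right once $\delta\ge V^A(0,K)$, see \cite{KK}. By Corollary \ref{worthless}, a prophet profits from it up to the strictly larger penalty $K-B(0)$.
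\end{rem}

\begin{Example}
Let $(K-L)^+<R<K$, and take $h=R$ on $[L,\infty)$ and $h=2K$ on $(0,L)$. Every time $s$ with $X_s\ge L$ satisfies $H_s=M_s$. On $\{\chi<\infty\}$ we also have $H_{\theta^*}=G_{\zeta_N}<Ke^{-r\theta^*}$, which forces $X_{\theta^*}\ge L$. Therefore
\begin{align*}
\theta^*=\sup\{s<\chi:X_s\ge L\}\qquad\text{on }\{\chi<\infty\}.
\end{align*}
This is the horizon of \cite{WL}, with the maturity replaced by the stopping time $\chi$. The holder exercises as soon as $X_t\le b(t)$, or $K-X_t$ reaches the rebate $R$ compounded from the most recent visit of $X$ to $[L,\infty)$.
\end{Example}

\begin{appendices}
\section{Auxiliary Results}\label{app}

\subsection{Proofs for Section \ref{sec:markov}}\label{app1}
\begin{proof}[Proof of Lemma \ref{basic}]
Let $X^x$ be the flow started at time $0$. It is jointly continuous and non-decreasing in $x$. Let $G^x$ be the corresponding exercise value, $M^x$ the running minimum of the corresponding $H$, and $R^x=G^x\wedge M^x$. Each $R^x$ is bounded and continuous, and $R^x$ is non-increasing in $x$. By time-homogeneity,
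\begin{align*}
e^{rt}v(t,x,e^{-rt}m)=\sup_{\tau\le T-t}\E[R^x_\tau\wedge m].
\end{align*}
This expression is non-increasing and continuous in $t$. It is $1$-Lipschitz in $m$ and constant for $m\ge K$. Joint continuity follows once we show that, for fixed $x$, almost surely $R^y\to R^x$ uniformly as $y\to x$. By Dini's theorem, pointwise convergence suffices.

The lower semi-continuity of $h$ gives $\liminf_{y\to x}M^y_s\ge M^x_s$ for all $s$. If $s=0$ or $M^x$ jumps at $s$, then $M^x_s>G^x_s$, and hence $R^y_s\to R^x_s$. At any other time, $M^x_s=\inf_{u<s}e^{-ru}h(X^x_u)$. Almost surely, no local maximum of $X^x$ lies in the countable set of discontinuities of $h$. This infimum is therefore unchanged if $h$ is replaced by its left-continuous version, which is upper semi-continuous. So $\limsup_{y\to x}M^y_s\le M_s^x$, and again $R^y_s\to R^x_s$.

By the Markov property, the right-continuous process $v(s,X_s,M_s)$ is the Snell envelope of the bounded continuous reward $G\wedge M$. Its compensator is continuous and is carried by the contact set, and the first contact is the smallest optimal time, see \cite[Appendix D]{KS}. Its martingale part is continuous because the filtration is Brownian. Finally, $v\le m$ shows that contact occurs no later than $\zeta$.
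\end{proof}

\subsection{Proofs for Section \ref{sec:sets}}\label{app2}
\begin{proof}[Proof of Lemma \ref{regular}]
For $t_0\in(0,T]$, put $x_0=b(t_0-)$ and $m_0=G(t_0,x_0)+\delta e^{-rT}/2$. On a small rectangle $\mathcal R$ around $(t_0,x_0)$ we have $\beta\vee G<m_0<H$. By \eqref{flat}, $V=v(\cdot,\cdot,m_0)$ on $\mathcal R$, and $M$ remains at $m_0$ while the process stays there. Hence $V$ is harmonic in $\mathcal R\cap\{t<T,\ x>b(t)\}$.

(i) The function $b$ is right-continuous, since it is non-decreasing and $\{V=G\}$ is closed. For left-continuity we use a test function, as in \cite{DeA}. Suppose that $x_0<b(t_0)$. Choose an open interval $\mathcal I\subset(x_0,b(t_0))$ close to $x_0$. The function $\bar u=e^{rt}(V-G)$ is non-increasing in $t$. For $t<t_0$ close to $t_0$, it therefore satisfies
\begin{align*}
(\LX-r)\bar u=rK-qx-\bar u_t\ge rK-qx>0\qquad\text{on }\mathcal I.
\end{align*}
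Multiply by a non-negative $\psi\in C_c^\infty(\mathcal I)$ which is not identically zero, and integrate by parts. As $t\uparrow t_0$, we have $\bar u(t,\cdot)\to0$ uniformly on $\mathcal I$. We obtain $0\ge\int(rK-qx)\psi(x)\,dx>0$, which is impossible.

(ii) We follow the idea of \cite{Jacka}. Let $C$ be the compensator of $v(s,X_s,M_s)$. On $[t,\zeta]$, the process $D_s=v(s,X_s,M_s)-G_s$ is a non-negative continuous semimartingale. Before $\zeta$ it vanishes exactly when $X_s\le b(s)$, and $dC$ is carried by this set. By Tanaka's formula, $\int I\{D=0\}\,dD$ is non-decreasing. In view of \eqref{drift}, this means that
\begin{align*}
dC_s\le f(s,X_s)I\{X_s\le b(s)\}\,ds .
\end{align*}
Equality holds on the open set of times at which $X_s<b(s)$, because $D$ vanishes there. By (X2), the times at which $X_s=b(s)$ form a Lebesgue null set. So equality holds throughout, and \eqref{dyn} follows by optional sampling.

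(iii) Let $t_0<T$, and shrink $\mathcal R$ so that $t<T$ and $x<K$ on it. Put $u=V-G$. By (ii) and \eqref{drift}, the process $u(s,X_s)-\int fI\{X>b\}\,ds$ is a martingale until the exit from $\mathcal R$. Let $\tilde u\in W^{1,2}_4(\mathcal R)$ solve $\tilde u_t+\LX\tilde u=fI\{x>b(t)\}$ with zero terminal and lateral data. Then $\tilde u_x$ is continuous, see \cite[Chapter IV]{LSU}. By the It\^o--Krylov formula \cite[Section 2.10]{Krylov}, $u-\tilde u$ is harmonic, hence smooth. Thus $u_x$ is continuous on $\mathcal R$. Since $u=0$ for $x\le b(t)$, we conclude that $u_x(t_0,b(t_0))=0$.
\end{proof}
\end{appendices}

\begin{thebibliography}{99}
\small
\bibitem{BD} Broadie, M. and Detemple, J., 1995. American capped call options on dividend-paying assets. \emph{Review of Financial Studies}, 8, pp.161--191.
\bibitem{DeA} De Angelis, T., 2015. A note on the continuity of free-boundaries in finite-horizon optimal stopping problems for one-dimensional diffusions. \emph{SIAM Journal on Control and Optimization}, 53, pp.167--184.
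\bibitem{DEG} De Angelis, T., Ekstr\"om, E. and Glover, K., 2022. Dynkin games with incomplete and asymmetric information. \emph{Mathematics of Operations Research}, 47, pp.560--586.
\bibitem{DHP} De Angelis, T., Hobson, D. and Palczewski, J., 2026. Perfect Bayesian equilibrium in a zero-sum stopping game with asymmetric foresight. arXiv:2611.37163.
\bibitem{DMP} De Angelis, T., Merkulov, N. and Palczewski, J., 2022. On the value of non-Markovian Dynkin games with partial and asymmetric information. \emph{Annals of Applied Probability}, 32, pp.1774--1813.
\bibitem{EJY} Elliott, R.J., Jeanblanc, M. and Yor, M., 2000. On models of default risk. \emph{Mathematical Finance}, 10, pp.179--195.
\bibitem{GL1} Gapeev, P.V. and Li, L., 2022. Optimal stopping problems for maxima and minima in models with asymmetric information. \emph{Stochastics}, 94, pp.602--628.
\bibitem{GL2} Gapeev, P.V. and Li, L., 2025. Perpetual American standard and lookback options in insider models with progressively enlarged filtrations. arXiv:2507.03470.
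\bibitem{GLW} Gapeev, P.V., Li, L. and Wu, Z., 2020. Perpetual American cancellable standard options in models with last passage times. \emph{Algorithms}, 14(1), 3.
\bibitem{Grun} Gr\"un, C., 2013. On Dynkin games with incomplete information. \emph{SIAM Journal on Control and Optimization}, 51, pp.4039--4065.
\bibitem{Harsanyi} Harsanyi, J.C., 1973. Games with randomly disturbed payoffs: a new rationale for mixed-strategy equilibrium points. \emph{International Journal of Game Theory}, 2, pp.1--23.
\bibitem{Jacka} Jacka, S.D., 1993. Local times, optimal stopping and semimartingales. \emph{Annals of Probability}, 21, pp.329--339.
\bibitem{KS} Karatzas, I. and Shreve, S.E., 1998. \emph{Methods of Mathematical Finance}. New York: Springer.
\bibitem{Kifer} Kifer, Y., 2000. Game options. \emph{Finance and Stochastics}, 4, pp.443--463.
\bibitem{Krylov} Krylov, N.V., 1980. \emph{Controlled Diffusion Processes}. New York: Springer.
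\bibitem{KK} K\"uhn, C. and Kyprianou, A.E., 2007. Callable puts as composite exotic options. \emph{Mathematical Finance}, 17, pp.487--502.
\bibitem{LSU} Lady\v{z}enskaja, O.A., Solonnikov, V.A. and Ural'ceva, N.N., 1968. \emph{Linear and Quasi-linear Equations of Parabolic Type}. Providence: American Mathematical Society.
\bibitem{LM} Lempa, J. and Matom\"aki, P., 2013. A Dynkin game with asymmetric information. \emph{Stochastics}, 85, pp.763--788.
\bibitem{LZ} Leung, T. and Zhang, H., 2021. Optimal trading with a trailing stop. \emph{Applied Mathematics and Optimization}, 83, pp.669--698.
\bibitem{Nik} Nikeghbali, A., 2006. An essay on the general theory of stochastic processes. \emph{Probability Surveys}, 3, pp.345--412.
\bibitem{Peskir} Peskir, G., 2005. On the American option problem. \emph{Mathematical Finance}, 15, pp.169--181.
\bibitem{PeskirCV} Peskir, G., 2005. A change-of-variable formula with local time on curves. \emph{Journal of Theoretical Probability}, 18, pp.499--535.
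\bibitem{Sion} Sion, M., 1958. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8, pp.171--176.
\bibitem{WL} Wu, Z. and Li, L., 2022. American options with last exit times: a free-boundary approach. arXiv:2211.13918.
\end{thebibliography}

\end{document}
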